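# Optimal Regret Exponents for Bayesian Optimization with an Unknown Gaussian or Matérn Spectral Mixture of Boundedly Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral mixture kernels are used in Bayesian optimization because their parameters can be learned during the experiment, yet their regret bounds concern a fixed kernel. We show that, for a fixed dimension and a fixed number of Gaussian or Matérn components of bounded spectral width, learning the kernel does not change the minimax regret exponent. The objective lies in the unit ball of the kernel's reproducing kernel Hilbert space. Frequencies, weights and widths are unknown, and the frequencies need be neither bounded nor separated. The minimax cumulative regret is $T^{1/2+o(1)}$ for Gaussian components and $T^{(\nu+d)/(2\nu+d)+o(1)}$ for Matérn components of known smoothness $\nu$, also in the presence of a fixed set of categorical variables. For the Gaussian–Cauchy kernel of CatBOX we obtain $T^{(2d+1)/(2d+2)+o(1)}$, which is sharp for $d=1$. The main step is a theorem of Kiefer–Wolfowitz type for sparse Fourier sums on arbitrary finite sets. Some limit on the number of components is necessary: about $\log_2T$ Gaussian components force regret $T^{2/3}$ up to logarithms. The results are statistical, and no computational efficiency is claimed.

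## 1 Introduction

Experimental campaigns in catalysis and materials science search over discrete recipes and continuous operating conditions, usually with little knowledge of the response surface. Bayesian optimization (BO) guides this search with a kernel model. Spectral mixture kernels [1] let the data choose that model by placing a few peaks in the frequency domain. CatBOX [2] combines Gaussian and Cauchy peaks with a categorical kernel, and ALAS [3] uses stable laws. Both refit the kernel as observations arrive.

Regret theory is well developed when the kernel is known. The minimax regret is then $\sqrt{T\gamma_T}$ up to logarithms under mild regularity, where $\gamma_T$ is the maximum information gain [4–6]. From information-gain estimates, Zhao et al. [2] obtain the exponent $1/2$ for Gaussian mixtures and $(2d+3)/(2d+4)$ for Cauchy mixtures. Such estimates do not account for the cost of finding the peaks.

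Existing methods for unknown kernels do not supply this cost. Length scales can be handled because they give nested function spaces [7,8], but frequencies do not. Selection from a library of kernels generally pays a power of the library size, as in [9], and logarithmic dependence has been obtained under eigenvalue conditions on the features [10]. For sparse linear models on general action sets, regret $T^{2/3}$ is unavoidable when there are many features [11].

For regression, sampling laws that work for all frequencies at once are known [12–14], and Meyer and Musco [15] use them to learn spectral mixtures with bounded frequencies. These are the closest results to ours. They concern specific measures, such as the uniform measure on an interval. An optimizer with regret near $\sqrt T$ has to learn mostly from nearly optimal points, and for an oscillating objective those points form a scattered set that the optimizer does not choose.

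In this work we show that every finite set has a sampling law that controls all sums of boundedly many characters from a given finite group, with a loss that is subpolynomial in the sizes of the set and the group. Combined with a random discretization, this gives the known-kernel regret exponent for Gaussian and Matérn mixtures. We know of no earlier bound for unknown Gaussian mixtures that is uniform in the frequencies and has exponent below $2/3$.

## 2 Results

### 2.1 Overview of the model

Inputs are $x=(x_u,x_c)\in\mathcal X=\mathcal X_u\times[0,1]^d$, with $\mathcal X_u$ finite. Write $e(t)=e^{2\pi it}$. We use the composite kernel of [2], allowing general peak shapes:

$$
k=\lambda k_sk_u+(1-\lambda)(k_s+k_u),\qquad
k_s(\tau)=\sum_{q=1}^Qw_q\cos(2\pi\mu_q\cdot\tau)\int e(s\cdot\tau)\,d\sigma_q(s).
\tag{1}
$$

Here $\tau=x_c-x_c'$, $\lambda\in[0,1]$, $w_q\ge0$ and $\sum_qw_q\le1$. The frequencies $\mu_q\in\mathbb R^d$ are arbitrary. The categorical kernel $k_u$ is any positive semidefinite kernel with diagonal at most a constant $\Lambda\ge1$, which includes exponentiated Hamming kernels with bounded weights.

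Each shape $\sigma_q$ is a symmetric probability measure. We consider two classes:

- **(L) Light tails:** $\int e^{|s|/\Lambda}d\sigma_q\le2$ for every $q$. This covers Gaussian peaks of bounded width and pure sinusoids.
- **(H$_\nu$) Heavy tails:** $\sigma_q(|s|>t)\le\Lambda t^{-2\nu}$ for every $q$ and $t>0$. This covers Matérn-$\nu$ peaks of bounded width. For $\nu=1/2$ it covers Cauchy and Gaussian peaks of bounded width together.

The optimizer knows $T$, $Q$, $\Lambda$ and the class, and nothing else about $k$. Let $R_T^*$ be the minimax expected cumulative regret over all $f$ such that $\|f\|_k\le1$ for some kernel in the class (Section 4.1).

### 2.2 Regret with an unknown kernel

**Theorem 1.** Fix $Q,d,\mathcal X_u,\Lambda$ and $\nu>0$, and put

$$\Xi_T=\exp\!\big((\log T)^{1-1/(4Q+3)}\big)=T^{o(1)}.$$

There are $c,C>0$ such that, for all large $T$,

$$
\begin{aligned}
c\,T^{1/2}&\le R_T^*\le C\,\Xi_T\,T^{1/2}&&\text{in class (L)},\\
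c\,T^{\frac{\nu+d}{2\nu+d}}&\le R_T^*\le C\,\Xi_T\,T^{\frac{\nu+d}{2\nu+d}}&&\text{in class (H}_\nu).
\end{aligned}
$$

The upper bounds are the new part. The lower bounds hold already on the unit ball of one known squared exponential or Matérn-$\nu$ kernel on $[0,1]^d$ [5,6]. These kernels belong to the respective classes when their length scale is large enough.

| Components | Lower bound, known kernel | Upper bound, unknown kernel |
|---|---|---|
| Gaussian | $T^{1/2}$ | $T^{1/2+o(1)}$ |
| Matérn-$\nu$ | $T^{(\nu+d)/(2\nu+d)}$ | $T^{(\nu+d)/(2\nu+d)+o(1)}$ |
| Gaussian and Cauchy, $d=1$ | $T^{3/4}$ | $T^{3/4+o(1)}$ |
| Gaussian and product Cauchy, $d\ge2$ | $T^{3/4}$ | $T^{(2d+1)/(2d+2)+o(1)}$ |

The last two rows are the CatBOX kernel. In every dimension their upper exponent is smaller than the Cauchy exponent in [2], although the kernel is now unknown.

### 2.3 One design for all frequencies

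For one $r$-dimensional space of functions on a finite set, the Kiefer–Wolfowitz theorem [16] gives a probability measure $p$ with $\|g\|_\infty\le\sqrt r\,\|g\|_{L^2(p)}$. We need a single measure for a large union of such spaces.

**Theorem 2.** Let $P\ge2$, $r\ge1$ and $N\ge16$. Let $A$ be a nonempty set of at most $N$ points. Let $\Gamma$ be a group, under pointwise multiplication, of at most $N$ functions from $A$ to the unit circle. Let $W\subseteq\mathbb C^A$ be a subspace of dimension at most $r$. Then there is a probability measure $p$ on $A$ such that every sum $g=\sum_{q=1}^P\chi_qw_q$, with $\chi_q\in\Gamma$ and $w_q\in W$, satisfies

$$
\|g\|_\infty\le D\,\|g\|_{L^2(p)}+N^{-1}\max_q\|w_q\|_\infty,
\qquad D=(r\log N)^{C_P(\log N)^{1-1/P}}.
$$

The constant $C_P$ depends only on $P$.

The set $A$ needs no structure, so the theorem applies to whatever candidates survive during optimization.

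### 2.4 A growing number of components

**Proposition 3.** In class (L), if $Q\ge\log_2T+7$ and $T$ is large, then $R_T^*\ge c\,T^{2/3}/(\log T)^6$, with $c>0$ depending only on $d$ and $\Lambda$. This holds even if all components have the same known Gaussian shape.

Thus $C\,\Xi_T$ in Theorem 1 cannot be replaced by a polynomial in $Q$ and $\log T$. The proof is in Supplementary Note 2.

## 3 Discussion

Theorem 1 holds in a class where the objective itself cannot be estimated uniformly. The class contains the infinitely many orthogonal functions $\cos(2\pi jx_{c,1})$, and each observation carries bounded information, so Fano's inequality rules out uniform estimation in $L^2$. Our optimizer only learns the objective on a random grid that contains a nearly optimal point.

Theorem 2 is related to matching vector families, that is, pairs $(u_i,v_i)_{i\le m}$ in $\mathbb Z_6^n$ with $u_i\cdot v_j=0$ exactly when $i=j$. The sum $\frac16\sum_{l=0}^5e(l\,u_i\cdot x/6)$ is the indicator of $v_i$ on $\{v_1,\dots,v_m\}$, so $m\le4D^2$ with $N=6^n$. Grolmusz's families of superpolynomial size [17] therefore show that $D$ cannot be polylogarithmic in $N$ for general groups. Conversely, Theorem 2 gives $m\le\exp(O(n^{5/6}\log n))$. This may be compared with the bound $\exp(O(n/\log n))$ derived from polynomial Freiman–Ruzsa in [18].

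Several questions remain open. We do not determine the exponent for product Cauchy components when $d\ge2$, since our argument does not use their mixed smoothness. We do not know whether $\Xi_T$ can be made polylogarithmic for fixed $Q$. Our constants are large, and we do not analyze marginal likelihood fitting or expected improvement.

## 4 Methods

### 4.1 Problem statement

At round $t$, a possibly randomized algorithm chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\xi_t$, with independent standard Gaussian noise. Its regret is

$$R_T(f)=\mathbb E\sum_{t=1}^T\big(\max f-f(x_t)\big),$$

and $R_T^*$ is the infimum over algorithms of the supremum over admissible $f$. In Sections 4.2 and 4.4, $C$ denotes constants depending only on the parameters fixed in Theorem 1. The distance from $t$ to the nearest integer is $\|t\|_{\mathbb T}$.

### 4.2 Continuous search space: reduction to a finite group

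A *region* is one category times one cube of a regular partition of $[0,1]^d$. Put $P_0=2Q+1$.

**Lemma 4.** There are $a\in(0,1]$, depending only on the class, a partition of $\mathcal X$ into $K$ regions, and an $r$-dimensional space $W$ of complex polynomials in $x_c$, with the following property. Every admissible $f$ can be written as

$$f(x)=\sum_{q=1}^{P_0}h_q(x)\,e(\zeta_q\cdot x_c),\tag{2}$$

where each $h_q$ is bounded by $C$, is $a$-Hölder in $x_c$ with constant $C$, and is uniformly within $C\varepsilon$ of an element of $W$ on each region. The parameters are:

- in class (L): $K\le C$, $\ r\le C(\log T)^d$, $\ \varepsilon=1/T$;
- in class (H$_\nu$): $K\le CT^{d/(2\nu+d)}$, $\ r\le C$, $\ \varepsilon=T^{-\nu/(2\nu+d)}$.

*Proof.* Restrict $k$ to one category. The result is stationary. Its spectral measure $\rho$ is a combination, with coefficients at most $\Lambda$, of an atom at $0$ and the translates of $\sigma_q$ by $\pm\mu_q$. The restriction of $f$ equals $\int\phi(s)e(s\cdot x_c)\,d\rho$ for some $\phi$ with $\|\phi\|_{L^2(\rho)}\le1$.

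Splitting $\rho$ gives (2), with frequencies $0,\pm\mu_1,\dots,\pm\mu_Q$. On each category the envelopes have the form

$$h(x_c)=\int\psi(s)e(s\cdot x_c)\,d\sigma(s),\qquad\|\psi\|_{L^2(\sigma)}\le\sqrt\Lambda,$$

where $\sigma$ satisfies the tail condition. Take $a=1$ in class (L) and $a=\min(\nu,1)/2$ in class (H$_\nu$). Then $\int|s|^{2a}d\sigma\le C$, and Cauchy–Schwarz gives boundedness and Hölder continuity.

On a cube of side $1/m$ with corner $x_0$, expand $e(s\cdot(x_c-x_0))$ to degree $j-1$. In class (L) we have $\int|s|^{2j}d\sigma\le2(2j)!\,\Lambda^{2j}$, so the error in $h$ is at most $\sqrt{2\Lambda}\,(4\pi\sqrt d\,\Lambda/m)^j$. Take $m=\lceil8\pi\sqrt d\,\Lambda\rceil$ and $j=\lceil\log_2T\rceil$.

In class (H$_\nu$), take $j=\lfloor\nu\rfloor+1$, expand for $|s|\le m$, and discard $|s|>m$. The squared error is at most

$$C\int\min(1,|s|/m)^{2j}\,d\sigma\le Cm^{-2\nu}.$$

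Take $m=\lceil T^{1/(2\nu+d)}\rceil$. ∎

A fixed grid can miss every peak of a rapidly oscillating function, so we randomize its spacing. Let $\eta=1/\lceil T^{1/a}\rceil$ and $M=T\eta^{-P_0-1}$. For each coordinate $j$, draw $s_j$ uniformly from $[M,2M]$ and $v_j$ uniformly from $[0,1)$, independently. Set

$$A=\mathcal X_u\times\prod_{j=1}^d\Big(\big\{(n_j+v_j)/s_j:n_j\in\mathbb Z\big\}\cap[0,1]\Big).$$

**Lemma 5.** For each admissible $f$, with probability at least $1-2d/T$ we have $\max_Af\ge\max f-C/T$.

*Proof.* Let $x^*$ maximize $f$, and let $t^*$ be its $j$th continuous coordinate. Define

$$E=\big\{t\in[0,1]:|t-t^*|\le\eta,\ \ \|\zeta_{qj}(t-t^*)\|_{\mathbb T}\le\eta\ \text{ for all }q\big\}.$$

Partition $[0,\eta]$ according to the box of side $\eta$ containing $(\zeta_{qj}t\bmod1)_q$. One part has measure at least $\eta^{P_0+1}$. Subtracting its infimum gives a set $F\subseteq[0,\eta]$ on which every $\|\zeta_{qj}t\|_{\mathbb T}$ is at most $\eta$. One of $t^*\pm F$ lies in $E$, so $|E|\ge\eta^{P_0+1}$.

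Let $Z=s^{-1}\sum_n1_E((n+v)/s)$, with $(s,v)=(s_j,v_j)$. As a periodic function of $v$, it has Fourier coefficients $\widehat{1_E}(ls)$, $l\in\mathbb Z$. Parseval's identity and a change of variables give

$$
\mathbb E(Z-|E|)^2=\frac1M\int|\widehat{1_E}(y)|^2\sum_{l\ge1:\ lM\le|y|\le2lM}\frac1l\;dy\le\frac{2|E|}M .
$$

The grid therefore misses $E$ with probability at most $2/(M|E|)\le2/T$. If it meets $E$ in every coordinate, then (2) and Hölder continuity give a point of $A$, in the category of $x^*$, with value at least $f(x^*)-C/T$. ∎

Let $\Gamma$ be the group of functions $x\mapsto e(l\cdot n/(MT))$ on $A$, where $l\in\mathbb Z^d$ and $n$ is the index vector of $x$. Since $0\le n_j\le2M$, rounding $\zeta_j/s_j$ shows that every function $e(\zeta\cdot x_c)$ is within $C/T$, on $A$, of a unimodular multiple of an element of $\Gamma$. Both $|A|$ and $|\Gamma|$ are at most $N=T^C$, where we take $N\ge T$.

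### 4.3 Construction of the design

Theorem 2 is difficult because the terms of a sparse sum can be much larger than the sum. The next lemma removes this cancellation by slightly enlarging the spaces that contain the terms. It is proved in Supplementary Note 1.

**Lemma 6.** Let $P\ge2$, $r\ge1$ and $L\ge3$. Let $\Omega$ be a nonempty set with $|\Omega|\le e^L$, and let $J_1,\dots,J_P$ be maps from $\Omega$ to a set of labels. For each $q$ and each label $j$, let $V_{q,j}$ be a subspace of dimension at most $r$ in a finite-dimensional Hilbert space. Suppose that for every $\omega\in\Omega$,

$$u_\omega=\sum_{q=1}^Pv_{q,\omega},\qquad v_{q,\omega}\in V_{q,J_q(\omega)},\qquad\|v_{q,\omega}\|\le e^L,\qquad\|u_\omega\|\le1.$$

Put $E=(rL)^{C_PL^{1-1/P}}$, with $C_P$ large enough. Then there are subspaces $U_{q,j}$ of dimension at most $E$ such that, for at least $|\Omega|/E$ elements $\omega$,

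$$u_\omega=\sum_{q=1}^Pu_{q,\omega},\qquad u_{q,\omega}\in U_{q,J_q(\omega)},\qquad\|u_{q,\omega}\|\le4^P.$$

*Proof of Theorem 2.* Take $L=2\log N$ and $D_0=P4^PE$. We claim that every nonempty $A'\subseteq A$, of size $m$, has a point $a$ such that all sums $g=\sum_q\chi_qw_q$ satisfy

$$|g(a)|\le D_0\,m^{-1/2}\|g\|_{\ell^2(A')}+N^{-1}\max_q\|w_q\|_\infty.\tag{3}$$

Suppose not. For each $a\in A'$ choose a violating sum $g_a=\sum_q\chi_{q,a}w_{q,a}$, normalized so that $\|g_a\|_{\ell^2(A')}=1$. Then $|g_a(a)|>D_0m^{-1/2}$ and $\|w_{q,a}\|_\infty<N$.

We multiply each sum by every element of the group, a device from the construction of locally decodable codes [19]. In $\ell^2(A')$, apply Lemma 6 with

$$\Omega=\Gamma\times A',\qquad u_{(\chi,a)}=\chi g_a,\qquad J_q(\chi,a)=\chi\chi_{q,a},\qquad V_{q,j}=jW|_{A'}.$$

Let $\Pi_{q,j}$ be the orthogonal projection onto $U_{q,j}$. For each of the at least $|\Gamma|m/E$ pairs $\omega=(\chi,a)$ supplied by the lemma,

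$$\frac{D_0^2}m<|u_\omega(a)|^2\le P\,16^P\sum_q\|\Pi_{q,J_q(\omega)}\delta_a\|^2 .$$

For each $q$, the map $(\chi,a)\mapsto(J_q(\chi,a),a)$ is a bijection of $\Omega$. Also $\sum_a\|\Pi_{q,j}\delta_a\|^2=\dim U_{q,j}\le E$. Summing over $\omega$ gives

$$|\Gamma|D_0^2/E<P^216^P|\Gamma|E,$$

which contradicts the choice of $D_0$. This proves the claim.

By repeatedly removing such a point, order $A$ as $a_1,a_2,\dots$ so that $a_i$ satisfies (3) for $A'=\{a_1,\dots,a_i\}$. Let $p(a_i)$ be proportional to $1/i$. Then

$$\frac1i\sum_{j\le i}|g(a_j)|^2\le\sum_j\frac{|g(a_j)|^2}j\le(1+\log N)\,\|g\|^2_{L^2(p)} .$$

The theorem follows after enlarging $C_P$. ∎

### 4.4 Elimination over the mixed search space

We use phased elimination, as in [20], with Theorem 2 in place of the Kiefer–Wolfowitz design.

For each region, take a $1/T$-net, in the uniform norm on that region, of a ball in $W$ of sufficiently large constant radius. Let $\mathcal G$ consist of all sums of $P_0$ terms $\chi w$, with $\chi\in\Gamma$ and $w$ in the net. Then $\log|\mathcal G|\le Cr\log T$. By Section 4.2, some $g^*\in\mathcal G$ is within $C\varepsilon$ of $f$ at all points of $A$ in the region.

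Let $D$ be given by Theorem 2 with $P=2P_0=4Q+2$, and put

$$\Delta_\ell=CD\Big(\sqrt{2^{-\ell}r\log T}+\varepsilon\Big).$$

Initially all points of $A$ are active. Until the budget ends, phase $\ell=0,1,\dots$ proceeds as follows.

1. In each region that has active points, take the design $p$ of Theorem 2 on those points and query $2^\ell$ independent draws from it.
2. Fit $\hat g\in\mathcal G$ to these observations by least squares, and set $\hat f=\operatorname{Re}\hat g$ on that region.
3. Keep the active points at which $\hat f$ is within $2\Delta_\ell$ of its maximum over all active points.

*Proof of the upper bounds in Theorem 1.* Consider one fit, conditionally on the past. For $g\in\mathcal G$, the excess loss $Z_g=|y-g(x)|^2-|y-f(x)|^2$ has mean $v_g=\|g-f\|^2_{L^2(p)}$. Since $f$ and $g$ are bounded and the noise is Gaussian, $\mathbb E|Z_g|^j\le j!\,C^jv_g$ for $j\ge2$.

By Bernstein's inequality and a union bound, with probability at least $1-T^{-2}$ every empirical mean differs from $v_g$ by at most $v_g/2+C2^{-\ell}r\log T$. On this event,

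$$v_{\hat g}\le3v_{g^*}+C2^{-\ell}r\log T.$$

Theorem 2 applied to $\hat g-g^*$ now gives $|\hat f-f|\le\Delta_\ell$ on the active points of the region.

There are at most $T$ fits. With probability at least $1-C/T$, all of them succeed and the conclusion of Lemma 5 holds. The complementary event contributes at most $C$ to the expected regret.

On the successful event, the best point of $A$ is never removed, and the survivors of phase $\ell$ are within $4\Delta_\ell$ of its value. Hence every query in phase $\ell$ has regret at most $C\Delta_\ell$. For $\ell=0$ this follows from boundedness of $f$.

Phase $\ell$ uses $t_\ell\le K2^\ell$ queries, and there are at most $1+\log_2T$ phases. Thus

$$\sum_\ell t_\ell2^{-\ell/2}\le\sum_\ell\sqrt{Kt_\ell}\le\sqrt{KT(1+\log_2T)},$$

and

$$R_T(f)\le CD\big(\sqrt{rKT}\,\log T+T\varepsilon\big).$$

Since $r\le C(\log T)^d$ and $N=T^C$, we have $D\sqrt r\log T\le C\,\Xi_T$. Substituting $K$ and $\varepsilon$ from Lemma 4 finishes the proof. ∎

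## Supplementary Note 1: Proof of Lemma 6

Cancellation forces two terms to be correlated. We pass to a subset on which such correlations reveal a direction shared by a whole cluster, and then move that direction into a space attached to the cluster. The choice of the subset follows the extremal-subgraph method, as in [21]. The second step adapts the link between small-set expansion and large eigenvalues [22] and the passage from local to global correlation [23].

Constants here depend only on $P$. We may increase $L$ to a constant depending on $P$, and so assume that

$$\beta=L^{-1/P}\log L\le1.$$

Put $\alpha=4^{-P}$. Sets $S$ are nonempty subsets of $\{1,\dots,P\}$.

### 1.1 An extremal subset

For $X\subseteq\Omega$, join two elements of $X$ if they have the same value of $J_q$ for some $q\in S$. Call the connected components the *$S$-cells* of $X$, and let $c_S(X)$ be the largest cell size.

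Choose a nonempty $\Omega'$ maximizing $|X|\prod_Sc_S(X)^{-\beta}$, and put $n=|\Omega'|$. Comparison with $\Omega$ gives

$$n\ge|\Omega|\,e^{-2^P\beta L}.\tag{4}$$

Each $c_S$ is monotone, so for every $S$ and every nonempty $X\subseteq\Omega'$,

$$|X|\le n\,\big(c_S(X)/c_S(\Omega')\big)^\beta.\tag{5}$$

From now on, cells are cells of $\Omega'$ unless stated otherwise, and $\mathbb E$ is the average over $\omega\in\Omega'$. If $S\subseteq S'$, each $S$-cell lies in one $S'$-cell.

### 1.2 Correlation gives a common direction

**Claim.** Let $\rho\ge L$. Attach an orthogonal projection of rank at most $\rho$ to each $S_1$-cell and each $S_2$-cell. Write $\Pi_{1,\omega},\Pi_{2,\omega}$ for those attached to the cells of $\omega$. Suppose that $\|\Pi_{1,\omega}\Pi_{2,\omega}\|\ge\alpha$ for at least $\alpha n$ elements $\omega$. Then there are unit vectors $z_\omega$, constant on $(S_1\cup S_2)$-cells, and an $i\in\{1,2\}$ such that

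$$\mathbb E\|\Pi_{i,\omega}z_\omega\|^2\ge\rho^{-CL^{1/P}}.$$

*Proof.* Form a bipartite multigraph whose vertices are the $S_1$-cells and the $S_2$-cells, with one edge for each $\omega$. Its components correspond to the $S$-cells for $S=S_1\cup S_2$. Each has at most $c=c_S(\Omega')$ edges. Let $d_j$ be the degree of vertex $j$. For a vertex set $Y$, let $\operatorname{vol}Y=\sum_{j\in Y}d_j$, and let $\mathrm{ed}(Y)$ count the edges inside $Y$. Degrees always refer to this original graph.

*Pruning.* Put $F=8L/\alpha$. Repeatedly delete a vertex set that violates

$$\mathrm{ed}(Y)\le F\,(\operatorname{vol}Y/c)^\beta\operatorname{vol}Y,\tag{6}$$

until none remains. Every deleted set has volume less than $c$.

Consider the deleted sets with volume in $(2^{-i-1}c,2^{-i}c]$. The union $X$ of their internal edges has $c_S(X)\le2^{-i}c$, so (5) gives $|X|\le2^{-i\beta}n$. Since they violate (6), their total volume is at most $2n/F$. There are at most $2L$ such ranges. Hence at most $4Ln/F=\alpha n/2$ edges are lost.

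*Mixing.* On the remaining graph define

$$(\mathcal Wf)(j)=d_j^{-1}\sum_{\text{edges }jj'}f(j').$$

With vertex weights $d_j$, this operator is self-adjoint and is a contraction on $L^1$ and $L^2$. Let $f\ge0$ with $\|f\|_1\le1$. Using (6), the bound $\operatorname{vol}\{f>t\}\le1/t$, and Hölder's inequality, we get

$$
\sum_{\text{edges }jj'}\min(f(j),f(j'))^2=\int_0^\infty2t\,\mathrm{ed}(\{f>t\})\,dt
\le2Fc^{-\beta}\sum_jd_jf(j)^{2-\beta}\le2Fc^{-\beta}\|f\|_2^{2-2\beta}.
$$

The corresponding sum of squared maxima is at most $\|f\|_2^2$. Cauchy–Schwarz therefore gives

$$c\,\langle f,\mathcal Wf\rangle\le\sqrt{8F}\,\big(c\|f\|_2^2\big)^{1-\beta/2}.\tag{7}$$

Fix a vertex $j$, and let $f_k^j=\mathcal W^k(\delta_j/d_j)$ and $K_k=c\|f_k^j\|_2^2$. The function $f=(f_k^j+f_{k+1}^j)/2$ satisfies $\|f\|_2\le\|f_k^j\|_2$ and $\langle f,\mathcal Wf\rangle\ge\frac12\|f^j_{k+1}\|_2^2$. So (7) gives

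$$K_{k+1}\le\sqrt{32F}\,K_k^{1-\beta/2}.$$

Let $k$ be the least even integer with $k\ge2L^{1/P}=2\beta^{-1}\log L$. Since $K_0\le e^L$ and $(1-\beta/2)^k\le1/L$,

$$K_k\le\bar K:=e\,(32F)^{1/\beta}.\tag{8}$$

*Global correlation.* Regard the projections $\Pi=(\Pi_j)$ as a function on the remaining vertices, with values in the Hilbert–Schmidt space. Each $\operatorname{tr}(\Pi_i\Pi_j)$ lies between $\|\Pi_i\Pi_j\|^2$ and $\rho$. Hence $\langle\Pi,\mathcal W\Pi\rangle\ge\alpha^3n$ and $\|\Pi\|^2\le2\rho n$. Since $k$ is even, Jensen's inequality for the spectral measure gives

$$\langle\Pi,\mathcal W^k\Pi\rangle\ge\vartheta^kn,\qquad\vartheta=\alpha^3/(2\rho).$$

For an $S$-cell $\mathcal C$, put $G_{\mathcal C}=\sum_{\omega\in\mathcal C}(\Pi_{1,\omega}+\Pi_{2,\omega})$, so that $\operatorname{tr}G_{\mathcal C}\le2\rho c$. The function $f_k^j$ is supported in the component of $j$. By Cauchy–Schwarz and (8),

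$$
\vartheta^{2k}n^2\le\Big(\sum_{i,j}d_id_jf_k^j(i)\operatorname{tr}(\Pi_i\Pi_j)\Big)^2
\le\frac{2n\bar K}c\,\rho\sum_{\mathcal C}\operatorname{tr}G_{\mathcal C}^2
\le4n\bar K\rho^2\sum_{\mathcal C}\|G_{\mathcal C}\|.
$$

On $\mathcal C$, take $z_\omega$ to be a top eigenvector of $G_{\mathcal C}$. For one of the two sides,

$$\mathbb E\|\Pi_{i,\omega}z_\omega\|^2\ge\frac{\vartheta^{2k}}{8\bar K\rho^2}\ge\rho^{-CL^{1/P}}.\qquad∎$$

### 1.3 Moving the common directions

For every $S$, attach to each $S$-cell a matrix with columns in the Hilbert space. Write $M_{S,\omega}$ for the matrix of the cell containing $\omega$. We maintain representations

$$u_\omega=\sum_SM_{S,\omega}\xi_{S,\omega},\qquad\|\xi_{S,\omega}\|\le1,\tag{9}$$

in which the coefficient vectors may depend on $\omega$ itself. Initially $M_{\{q\},\omega}$ is $e^L$ times an orthonormal basis of $V_{q,J_q(\omega)}$, and the other matrices have no columns.

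Let $\Pi_{S,\omega}$ project onto the span of the left singular vectors of $M_{S,\omega}$ with singular value at least $1$. Call $\omega$ *good* if $\|\Pi_{S,\omega}\Pi_{S',\omega}\|\le\alpha$ for all $S\ne S'$. Stop when at least half of $\Omega'$ is good.

Otherwise, some pair of sets violates this inequality for at least $\alpha n$ elements. Choose a *source* $S$, a *target* $S'\supsetneq S$, and vectors $z_\omega$ as follows.

- **Comparable pair.** The smaller set is the source and the larger is the target. On each $S$-cell, take a unit vector $z_\omega$ in the range of $\Pi_{S',\omega}$ that maximizes $\|\Pi_{S,\omega}z_\omega\|$, or $z_\omega=0$ if that range is zero. Then $\mathbb E\|\Pi_{S,\omega}z_\omega\|^2\ge\alpha^3$.
- **Incomparable pair.** The target is the union. The Claim supplies the source and the vectors $z_\omega$, which are constant on target cells.

Let $b$ be the largest operator norm of a source matrix. Replace each source matrix $M$ by $(I-zz^*)M$. Replace each target matrix $M'$ by $(1+b)M'$ in the first case, and by $(1+b)[M',z]$ in the second.

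This preserves (9). Indeed, the source loses a vector $tz$ with $|t|\le b$. In the first case $z=M'\xi_0$ with $\|\xi_0\|\le1$, and the new target coefficient is $(\xi'+t\xi_0)/(1+b)$. In the second it is $(\xi',t)/(1+b)$.

### 1.4 Termination

Define the nonnegative potentials

$$\Phi_S=\mathbb E\log\det(I+M_{S,\omega}^*M_{S,\omega}).$$

A source update multiplies the determinant by

$$1-z^*M(I+M^*M)^{-1}M^*z\le1-\tfrac12\|\Pi z\|^2.$$

It therefore lowers $\Phi_S$ by at least $\frac12\mathbb E\|\Pi_{S,\omega}z_\omega\|^2$. It increases neither the norm nor the number of columns.

We construct $B_1\le\dots\le B_P$ such that, during any finite run and for all $|S|\le s$, each of the following is at most $B_s$:

- the number of columns of $M_{S,\omega}$;
- $\log(1+\|M_{S,\omega}\|)$;
- the initial value of $\Phi_S$ plus all its increases.

Singletons are never targets, so $B_1=3rL$ suffices.

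Suppose that $B_s$ has been found. A step whose target has size $s+1$ has a source of size at most $s$. In the incomparable case, both members of the pair have size at most $s$, so we apply the Claim with $\rho=B_s$. In either case the source potential falls by at least $B_s^{-CL^{1/P}}$. The number of these steps is therefore at most

$$t_s=2^PB_s^{1+CL^{1/P}}.$$

Each such step adds at most one column to a target matrix. It increases $\log(1+\|M'\|)$ by at most $\log(2+b)\le2B_s$. It increases the target potential by at most $\log2+2t_sB_s\le3t_sB_s$. We may thus take

$$B_{s+1}=3t_s^2B_s\le B_s^{C'L^{1/P}}.$$

The process stops, and $B_P\le(rL)^{C_PL^{1-1/P}}$.

For a good $\omega$, put $m_S=M_{S,\omega}\xi_{S,\omega}$ and $y_S=\Pi_{S,\omega}m_S$. Then $\|m_S-y_S\|\le1$, so $\|\sum_Sy_S\|\le2^P$. Goodness gives

$$\Big\|\sum_Sy_S\Big\|^2\ge(1-2^P\alpha)\sum_S\|y_S\|^2\ge\frac12\sum_S\|y_S\|^2 .$$

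Hence $\|m_S\|\le2^{P+1}$. Set $u_{q,\omega}=\sum_{\min S=q}m_S$, which has norm at most $4^P$.

When $q\in S$, the label $J_q(\omega)$ determines the $S$-cell of $\omega$. So the span of the columns of all $M_{S,\omega}$ with $\min S=q$ depends only on $q$ and $j=J_q(\omega)$. Take this span as $U_{q,j}$, and use the zero space for labels absent from $\Omega'$. Its dimension is at most $2^PB_P$.

Finally, (4) shows that the number of good elements is at least $\frac12|\Omega|L^{-2^PL^{1-1/P}}$. Enlarging $C_P$ proves Lemma 6. ∎

## Supplementary Note 2: Proof of Proposition 3

As in [11], we arrange that informative queries are costly. Here a known part of the objective creates the cost.

Take $\lambda=1$, $k_u\equiv1$ and one admissible Gaussian shape. Let $h(x_c)$ be its Fourier transform, so that $0<c_0\le h\le1$ on the cube. If $\sum_q|a_q|\le1$, then $h\sum_qa_q\cos(2\pi\mu_qx_{c,1}+\varphi_q)$ has norm at most $1$ for the kernel (1) with weights $w_q=|a_q|$.

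Put $m=\lceil\frac13\log_2T\rceil+1$, $H=m+1$, $b=HT$ and $\theta_j=b^jx_{c,1}$. For $s\in\{0,1\}^m$ define

$$
\Psi=\frac1m\sum_{j=1}^m\sin^2(\pi\theta_j)\sin^2\!\big(\pi(\theta_j-1/H)\big),
$$

$$
F_s=\Big|\frac1H\sum_{l=0}^{H-1}e(l\ell_s)\Big|^2,\qquad
\ell_s=\sum_{j=1}^m(1-2s_j)(\theta_j-s_j/H).
$$

The absolute Fourier coefficients of $\Psi$, and of $F_s$, sum to at most $1$. Therefore

$$f_\varnothing=-\tfrac12h\Psi,\qquad f_s=f_\varnothing+\tfrac12T^{-1/3}hF_s$$

are admissible, with at most $3m+1\le\log_2T+7$ components.

Given $x$, choose $s'\in\{0,1\}^m$ minimizing each $e_j=\|\theta_j-s_j'/H\|_{\mathbb T}$. Since $|\sin\pi t|\ge2\|t\|_{\mathbb T}$, we have $(\sum_je_j)^2\le H^4\Psi/4$.

At $\theta=s'/H$, the number $H\ell_s$ is the Hamming distance between $s$ and $s'$, so $F_s$ vanishes there for $s\ne s'$. As $\sqrt{F_s}$ is $\pi H$-Lipschitz in $\ell_s$, it follows that $F_s(x)\le3H^6\Psi(x)$ for $s\ne s'$. Thus

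$$2^{-m}\sum_sF_s(x)\le2^{-m}+3H^6\Psi(x).\tag{10}$$

Fix an algorithm, and let $\mathbb E_\varnothing$ denote expectation under $f_\varnothing$. If $\mathbb E_\varnothing\sum_t\Psi(x_t)\ge T^{2/3}/(6H^6)$, we are done, because $\max f_\varnothing=0$.

Otherwise (10) gives an $s$ with $\mathbb E_\varnothing\sum_tF_s(x_t)\le T^{2/3}$. The relative entropy of the history under $f_\varnothing$ with respect to that under $f_s$ is then at most $1/8$. By Markov's and Pinsker's inequalities, the event $\sum_tF_s(x_t)\le4T^{2/3}$ has probability at least $1/2$ under $f_s$. On this event, $\sum_tf_s(x_t)\le2T^{1/3}$.

At $x_{c,1}=H^{-1}\sum_js_jb^{-j}$, every $\|\theta_j-s_j/H\|_{\mathbb T}$ is at most $1/T$. There $\Psi\le\pi^2/T^2$ and $F_s=1-o(1)$, so $\max f_s\ge c_0T^{-1/3}/4$ for large $T$. Consequently

$$R_T(f_s)\ge\tfrac12\big(c_0T^{2/3}/4-2T^{1/3}\big).\qquad∎$$
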